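# Quantum Sample Tomography by Counting Words

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantum sample tomography asks for the outcome distribution of an unknown state in a randomly chosen measurement basis. The main theorem of Tang and Lai states that polynomially many training bases suffice for a sparse $n$-qubit state, and their argument uses local Rademacher complexity and random projection. We give a short proof from first principles. The loss is the quadratic form of an orthogonal projection, and an average of independent projections is controlled by counting the words in which no letter occurs exactly once. The proof needs no sparsity and gives a sample size linear in $n$. A refinement determines the sample size in the theorem up to a constant factor.

**Keywords:** quantum sample tomography; generalization bound; orthogonal projection; trace moments

## 1. Introduction

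Reconstructing an $n$-qubit state takes exponentially many measurements, even with the savings that compressed sensing offers at low rank [1]. Often it is enough to predict what the state will do under the measurements likely to be performed. In quantum sample tomography [2], one fits a model to the outcome distributions in a few random bases and uses it to predict the distribution in a new basis. The question is how many training bases make a good fit trustworthy.

For two-outcome measurements, Aaronson [3] showed that $O(n)$ training measurements suffice. Cheng, Hsieh and Yeh [4] recovered this result with tools from random matrix theory. Aaronson's reduction from $k$ outcomes to two loses a power of $k$, and a basis measurement has $k=2^n$ outcomes. The total variation bounds of Gong and Aaronson [5] also grow with $k$.

Tang and Lai [6, Theorem 1] treat basis measurements under the squared Euclidean loss. For a state with $M=\mathrm{poly}(n)$ nonzero entries, they state a sample size of order $(Mn)^{4/3}$ at fixed accuracy and confidence. Their argument combines a local Rademacher bound [7], a vector contraction inequality [8] and a kernel eigenvalue estimate [9] to reach an exponential sample size. They then repeat the analysis after a Johnson–Lindenstrauss projection [10]. We know of no other proof of their theorem.

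In this paper we derive the theorem, for all states, from two short lemmas and Markov's inequality. No outside theorem is used. The point is to treat all $2^n$ outcomes of a measurement together, as one orthogonal projection on the space of Hermitian matrices. This projection has norm one however many outcomes there are, and it depends on neither the unknown state nor the model. A single estimate of an operator norm therefore covers every model.

The ingredients have precedents. Comparing an empirical quadratic form with its mean in operator norm is standard in least squares [11], and Gross et al. [1] do so for Pauli measurements. The mean of our projections is the measurement channel of classical shadows [12]. Expanding the trace of an even power goes back to Wigner [13] and, for sums of matrices with random signs, to Tomczak-Jaegermann [14]. Our Lemma 1 is a crude form of known matrix concentration bounds. Their proofs use the Golden–Thompson inequality [15], Lieb's theorem [16], or symmetrization and a trace inequality [17]. What we add is the reduction of the theorem in [6] to a case where counting terms is enough.

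Section 2 states the theorem, and Sections 3 and 4 contain its whole proof. Section 5, which that proof does not use, finds the optimal sample size. Section 6 discusses the scope of the result.

## 2. Preliminary

Put $N=2^n$. A state is a positive semidefinite $N\times N$ matrix of trace one. Applying a unitary $U$ to a state $\sigma$ and measuring in the computational basis $|0\rangle,\dots,|N-1\rangle$ produces the probability vector
$$h_\sigma(U)=\operatorname{diag}(U\sigma U^\dagger).$$
The unknown state is $\rho$, and we write $h=h_\rho$. A model $f$ is a measurable map from unitaries to probability vectors.

Let $U_1,\dots,U_m$ be independent draws from a distribution $\mathcal D$ on unitaries. With $\ell(x,y)=\|x-y\|_2^2$, the expected and empirical losses of $f$ are
$$L(f)=\mathbb E_{U\sim\mathcal D}\,\ell(h(U),f(U)),\qquad L_m(f)=\frac1m\sum_{i=1}^m\ell(h(U_i),f(U_i)).$$
An unmarked norm $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order.

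**Problem 1.** *How large must $m$ be so that, with high probability, every state with small empirical loss also has small expected loss?*

**Theorem 1.** *Let $\rho$ be any $n$-qubit state and $\mathcal D$ any distribution on unitaries. Let $0<\delta<1$ and $\gamma>0$, and suppose that*
$$m\ge \frac{30p}{\gamma^2},\qquad\text{where } p=\left\lceil\ln\frac{4^n}{\delta}\right\rceil. \tag{1}$$
*With probability at least $1-\delta$, the following holds simultaneously for all $\eta\ge0$ and all models $f$. If*

*(i) $f=h_\sigma$ for some state $\sigma$, and*

*(ii) $L_m(f)\le\eta$,*

*then $L(f)\le\gamma+\eta$.*

This contains Theorem 1 of [6], which assumes that $\rho$ is sparse, takes $m=\mathrm{poly}(n)$, and concludes that $L(f)\le\gamma+2\eta$. The state $\sigma$ is arbitrary and may be chosen after the sample is seen.

In [6], the equality in (i) is displayed only at the training unitaries, while the proof there uses the state representation for every model in the class. Some restriction on the class is necessary, since an arbitrary function could match $h$ on the sample and be wrong everywhere else. Remark 1 shows that the conclusion of [6] also holds for a class whose members are only required to agree with a state on the training set.

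For the proof, we write $L-L_m$ as the quadratic form of an average of independent centered matrices of size $4^n$. We bound the $2p$-th moment of its norm. The dimension enters this bound only as a prefactor, which the choice of $p$ in (1) absorbs.

## 3. Trace Moments

The probabilistic part of the proof is the following count.

**Lemma 1.** *Let $X_1,\dots,X_m$ be independent random real symmetric $d\times d$ matrices with $\mathbb EX_i=0$ and $\|X_i\|\le1$. For every integer $p\ge1$,*
$$\mathbb E\Big\|\frac1m\sum_{i=1}^mX_i\Big\|^{2p}\le d\Big(\frac{ep}{m}\Big)^p .$$

*Proof.* The left side is at most one, so we may assume $p\le m$. A symmetric matrix $Z$ satisfies $\|Z\|^{2p}\le\operatorname{tr}Z^{2p}$. Hence
$$\mathbb E\Big\|\sum_{i=1}^mX_i\Big\|^{2p}\le\sum_{i_1,\dots,i_{2p}=1}^m\mathbb E\operatorname{tr}\big(X_{i_1}\cdots X_{i_{2p}}\big). \tag{2}$$
Each term is at most $d$, because the product has norm at most one. If a letter $i$ occurs exactly once in the word $i_1\cdots i_{2p}$, then averaging over $X_i$ first shows that the term is zero.

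Every remaining word has at most $p$ distinct letters, so it is a word over some $p$-element subset of $\{1,\dots,m\}$. Since $p^p/p!\le e^p$, the number of these words is at most
$$\binom mp p^{2p}\le\frac{m^p}{p!}\,p^{2p}\le(emp)^p .$$
Dividing (2) by $m^{2p}$ gives the claim. □

## 4. Linear Complexity

Let $\mathcal H$ be the real vector space of $N\times N$ Hermitian matrices, with inner product $\langle F,G\rangle=\operatorname{tr}(FG)$. Its dimension is $4^n$. For a unitary $U$, the matrices
$$\Pi_k=U^\dagger|k\rangle\langle k|U,\qquad k=0,\dots,N-1,$$
are orthonormal in $\mathcal H$. Let $P_U:\mathcal H\to\mathcal H$ be the orthogonal projection onto their span.

**Lemma 2.** *For any state $\sigma$, the difference $\Delta=\sigma-\rho$ satisfies*
$$\ell(h(U),h_\sigma(U))=\langle\Delta,P_U\Delta\rangle\qquad\text{and}\qquad\langle\Delta,\Delta\rangle\le2 .$$

*Proof.* The $k$-th entry of $h_\sigma(U)-h(U)$ is $\langle\Pi_k,\Delta\rangle$, so both sides of the identity equal $\sum_k\langle\Pi_k,\Delta\rangle^2$. Also $\langle\Delta,\Delta\rangle=\operatorname{tr}\sigma^2+\operatorname{tr}\rho^2-2\operatorname{tr}(\sigma\rho)\le2$. □

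*Proof of Theorem 1.* Set
$$A=\mathbb E_{U\sim\mathcal D}P_U,\qquad A_m=\frac1m\sum_{i=1}^mP_{U_i}.$$
The symmetric operators $X_i=A-P_{U_i}$ on $\mathcal H$ are independent and centered. They have norm at most one, since $0\preceq A\preceq I$ and $0\preceq P_{U_i}\preceq I$. By Markov's inequality, Lemma 1 and $4e^2<30$,
$$\Pr\Big(\|A-A_m\|>\frac\gamma2\Big)\le4^n\Big(\frac{4ep}{m\gamma^2}\Big)^p\le4^ne^{-p}\le\delta. \tag{3}$$
Outside this event, Lemma 2 gives, for all states $\sigma$ at once,
$$L(h_\sigma)-L_m(h_\sigma)=\langle\Delta,(A-A_m)\Delta\rangle\le2\|A-A_m\|\le\gamma .$$
Together with (i) and (ii), this is the assertion. □

**Remark 1.** Condition (i) can be relaxed. Let $\mathcal F$ be a class of models such that, for almost every training set, each $f\in\mathcal F$ agrees on that set with some $h_\sigma$. The state may depend on both $f$ and the set. If $m\ge2\lceil120p/\gamma^2\rceil$, then with probability at least $1-\delta$, every $f\in\mathcal F$ with $L_m(f)\le\eta$ has $L(f)\le\gamma+2\eta$.

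To see this, keep the first $\lceil m/2\rceil$ unitaries and replace the others by fresh independent draws. Let $A'$ and $A''$ be the averages of $P_U$ over the kept and the fresh unitaries. By (3) with $\gamma/2$ in place of $\gamma$, we have $\|A-A'\|\le\gamma/4$ with probability at least $1-\delta$. By Lemma 1, Jensen's inequality and $4^n\le e^p$, we have $\mathbb E\|A-A''\|\le e\gamma/\sqrt{120}\le\gamma/4$.

Condition on the original sample, and take $f\in\mathcal F$ with $L_m(f)\le\eta$. Its mean loss on the kept unitaries is at most $2\eta$. Almost surely one state represents $f$ on both groups, so by Lemma 2 its mean loss on the fresh unitaries is at most $2\eta+2\|A''-A'\|$. Averaging over the fresh draws gives $L(f)\le2\eta+\gamma$ whenever $\|A-A'\|\le\gamma/4$.

## 5. Optimal Sample Size

If one asks only for the bound $\gamma+2\eta$ of [6], the factor $\gamma^{-2}$ in (1) can be lowered to $\gamma^{-1}$. For this we keep track of variances in Lemma 1. The resulting estimate is of the known matrix Bernstein type [16], and the treatment of a single word adapts Buchholz's treatment of pairings [18].

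**Lemma 3.** *In Lemma 1, suppose also that $\mathbb EX_i^2\preceq vI$ for all $i$, where $mv\ge p$. Then*
$$\mathbb E\Big\|\frac1m\sum_{i=1}^mX_i\Big\|^{2p}\le d\Big(\frac{evp}{m}\Big)^p .$$

*Proof.* Consider the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $(X_1,\dots,X_m)$. Multiplication by $X_i$ is a self-adjoint contraction on it. Averaging over the $i$-th variable is an orthogonal projection $E_i$, which fixes constants and commutes with $E_j$ and $X_j$ for $j\ne i$. Since $E_iX_i^2E_i\preceq vI$, both $X_iE_i$ and $E_iX_i$ have norm at most $\sqrt v$.

Take a word with $k$ distinct letters, each occurring at least twice, and a constant unit vector $x$. For each letter $i$, write $x=E_ix$ on both sides of
$$\mathbb E\langle x,X_{i_1}\cdots X_{i_{2p}}x\rangle$$
and move the two copies of $E_i$ inward. The leftmost $X_i$ becomes $E_iX_i$ and the rightmost becomes $X_iE_i$. The expression is therefore at most $v^k$, and the word contributes at most $dv^k$ to (2). Using $mv\ge p$, the total is at most
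$$d\sum_{k=1}^p\binom mk k^{2p}v^k\le d\,p^{2p}\sum_{k=1}^p\Big(\frac{mv}{p}\Big)^k\frac{p^k}{k!}\le d\,(emvp)^p .$$
Divide by $m^{2p}$. □

The upper bound below uses a normalization familiar from ridge regression [19]. The lower bound is a quantum version of the unobserved-coordinate example of Shalev-Shwartz et al. [20].

**Theorem 2.** *Let $0<\delta<1$ and $\gamma>0$, and let $p$ be as in (1).*

*(a) For any $\rho$ and $\mathcal D$, if $m\ge60p/\gamma$, then with probability at least $1-\delta$ every state $\sigma$ satisfies $L(h_\sigma)\le\gamma+2L_m(h_\sigma)$.*

*(b) Let $\gamma\le1/4$, $\delta\le1/2$ and $\rho=|0\rangle\langle0|$. There is a distribution $\mathcal D$ such that, if*
$$m<\frac1{4\gamma}\ln\frac{2^n-1}{2\delta},$$
*then with probability greater than $\delta$ some state $\sigma$ has $L_m(h_\sigma)=0$ and $L(h_\sigma)>2\gamma$.*

*Proof.* (a) Put $v=\gamma/2$, $B=(I+A/v)^{-1/2}$ and $Y_i=BP_{U_i}B$. Then $0\preceq Y_i\preceq I$ and $\mathbb EY_i=A(I+A/v)^{-1}\preceq vI$. Thus $X_i=\mathbb EY_i-Y_i$ satisfies $\|X_i\|\le1$ and
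$$\mathbb EX_i^2\preceq\mathbb EY_i^2\preceq\mathbb EY_i\preceq vI .$$
Since $mv\ge30p$, Lemma 3 and Markov's inequality give
$$\Pr\Big(\|B(A-A_m)B\|>\frac v2\Big)\le4^n\Big(\frac{4ep}{mv}\Big)^p\le\delta .$$
Outside this event, $A-A_m\preceq\frac v2B^{-2}=\frac12(vI+A)$, that is, $A\preceq2A_m+vI$. Lemma 2 now gives (a).

(b) Form a random set $S\subseteq\{1,\dots,N-1\}$ by including each index independently with probability $2\gamma$. Let $T=\{0,\dots,N-1\}\setminus S$, so that $0\in T$. Let $U$ act as the identity on the coordinates in $S$ and as the unitary discrete Fourier transform on those in $T$. Take $\mathcal D$ to be the law of $U$.

The vector $h(U)$ is uniform on $T$. The state $\sigma_j=|j\rangle\langle j|$ has loss zero if $j\in T$ and loss $1+1/|T|$ if $j\in S$. Hence $L(h_{\sigma_j})>2\gamma$ for every $j\ge1$.

We use twice that $1-t\ge e^{-2t}$ for $0\le t\le1/2$. Each $j\ge1$ avoids all $m$ sampled sets $S$ with probability
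$$a=(1-2\gamma)^m\ge e^{-4\gamma m}>\frac{2\delta}{N-1},$$
independently of the other indices. So some $j\ge1$ has $L_m(h_{\sigma_j})=0$ with probability $1-(1-a)^{N-1}>1-e^{-2\delta}\ge\delta$. □

In case (b), the conclusion $L\le\gamma+2\eta$ fails for every $\eta\le\gamma/2$. Thus, for $n\ge2$, $\gamma\le1/4$ and $\delta\le1/2$, the smallest sample size for which the theorem of [6] holds is
$$\Theta\Big(\frac{n+\ln(1/\delta)}{\gamma}\Big).$$
The state in (b) has a single nonzero entry, so sparsity of $\rho$ does not improve this order.

## 6. Conclusion

The generalization theorem of Tang and Lai follows from a projection identity and a count of words. It holds for every state with a number of training bases linear in the number of qubits, and this order is necessary for a guarantee that covers every well-fitting state.

As in [6], the sample size counts bases whose outcome distributions are given, and the error is measured by the squared Euclidean loss. The results do not bound the total variation error or the time needed to find a fitting state.
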